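\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Halt}{\mathsf{H}}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\climb}{\mathrm{climb}}
\newcommand{\sink}{\mathrm{sink}}

\begin{document}

\title{Undecidability of discrete time stochastic impulse control with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

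\begin{abstract}
We show that no algorithm solves discounted impulse control with execution delay exactly, even in dimension one. For every delay and every rational discount factor, there are a random walk on $\Z$ with finitely many step sizes and a finite set of cost-free impulses for which, given a finitely supported rational running payoff, one can neither decide whether the value is positive nor compute an optimal first decision. The second conclusion extends to positive impulse costs and to risk-sensitive utilities if the running payoff is ultimately periodic and the walk and impulses are part of the input. The proof makes the value iteration of a six-state Markov decision process simulate an arbitrary computation. It also shows that it is undecidable whether the maximal termination probability of a one-counter Markov decision process exceeds $1/2$. Finally, among risk-neutral problems for such lattice walks with rational, ultimately periodic data, every one-dimensional problem has a computable optimal feedback, while some two-dimensional problems have none.
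\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In an impulse control problem, a decision maker chooses when to shift a random system and by how much. Replenishing a stock and rebalancing a portfolio are the standard examples, and in both an order takes effect some time after it is placed. The theory has two aims: to prove that an optimal strategy exists, and to find it.

The first aim has been reached in great generality. The approach by quasi-variational inequalities is due to Bensoussan and Lions \cite{BL}. Bruder and Pham \cite{BP} treated diffusions with execution delay and several pending orders. Hamad\`ene and Hdhiri \cite{HH} recently studied a non-Markovian model in which the size of an impulse is chosen when it is executed.

In discrete time, Djehiche and Hamad\`ene \cite{DH} considered an arbitrary adapted process, a finite set of additive impulses, a fixed delay and a bounded discounted payoff. They obtain an optimal strategy, for risk-neutral and exponential utilities, from the limit of a sequence of Snell envelopes. To apply it, one must test whether two limiting processes are equal. They note that exact optimal strategies may be hard to implement, and they also provide $\varepsilon$-optimal ones. This leaves the question whether an exact solution can be computed when the data are simple.

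For a random walk on $\Z$, the question is close to a known problem on one-counter Markov decision processes (MDPs). Br\'azdil, Bro\v{z}ek, Etessami, Ku\v{c}era and Wojtczak \cite{BBEKW} showed how to decide whether the counter can be driven to zero with probability one. The optimal termination probability can also be approximated to any precision \cite{BBEK}. Piribauer and Baier \cite{PB} proved that comparing it with a rational number is at least as hard as the Positivity problem for linear recurrence sequences (see \cite{OW}). To our knowledge, the decidability of this comparison has remained open. Undecidability was known for richer models, with two counters \cite{Mi}, recursion \cite{EY} or partial observation \cite{MHC}.

The closest work on the mechanism used below is that of Balaji, Kiefer, Novotn\'y, P\'erez and Shirmohammadi \cite{BKNPS}. They simulate arithmetic programs by value iteration and prove that finite-horizon MDPs are EXPTIME-complete. Since a Bellman operator cannot subtract, they represent numbers up to a common offset which depends on the computation. This allows one to compare two values, but not a value and a prescribed constant. Varonka and Watanabe \cite{VW} found decidable cases of the reachability problem for Bellman operators.

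In this paper, we prove that the problem of \cite{DH} is undecidable in dimension one. The main step is a six-state MDP whose value iteration follows a universal computation exactly, with no unknown offset (Proposition \ref{six}). It gives the undecidability of the strict threshold problem for one-counter MDPs (Theorem \ref{oc}). An impulse problem is more rigid than such an MDP: the noise is not controlled, and every impulse is available at every point. We show that a penalty on a bounded interval nevertheless forces the controller to follow the simulation on the whole line. Hence, for a fixed random walk, fixed cost-free impulses and a finitely supported running payoff given as input, neither the positivity of the value nor an optimal first decision can be determined (Theorem \ref{main}).

We also describe the limits of this result for the finitely presented problems defined in Section 2. In the risk-neutral case, each one-dimensional problem has a computable optimal feedback, although no algorithm finds it from the data. In dimension two there may be none (Theorem \ref{dim}). In dimension one, strictly positive costs make the risk-neutral problem solvable when the running payoff is finitely supported (Proposition \ref{dec}). They do not when it is ultimately periodic, and in that case the obstruction also holds for risk-sensitive utilities (Theorem \ref{rs}).

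Section 2 sets up the model. Section 3 contains the simulation and the risk-neutral results. Section 4 treats risk-sensitive utilities and positive costs.

\section{The model}

Fix an integer $\Delta\ge1$, the delay, and a rational discount factor $\beta=e^{-\theta}\in(0,1)$. The uncontrolled system is $X_k=x+S_k$, where $(S_k)_{k\ge0}$ is a random walk on $\Z^d$ with $S_0=0$ and natural filtration $(\mathcal F_k)$. Let $\U\subset\Z^d$ be finite. A strategy is a sequence $\delta=(\tau_p,\zeta_p)_{p\ge0}$ such that
\begin{itemize}
\item[(a)] the $\tau_p$ are stopping times, possibly infinite, with $\tau_{p+1}\ge\tau_p+\Delta$;
\item[(b)] $\zeta_p$ is $\U$-valued and $\mathcal F_{\tau_p}$-measurable.
\end{itemize}
The controlled process and the \emph{committed position} are
\[
X^\delta_k=X_k+\sum_{p:\,\tau_p+\Delta\le k}\zeta_p,
\qquad
Z_k=X_k+\sum_{p:\,\tau_p\le k}\zeta_p .
\]
The second is the analogue of the inventory position in inventory theory, and
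\begin{equation}\label{shift}
X^\delta_{k+\Delta}=Z_k+(S_{k+\Delta}-S_k).
\end{equation}
Given a bounded running payoff $g$ and an impulse cost $\Psi:\U\to\R$, put
\[
C(\delta)=\sum_{k\ge0}\beta^kg(X^\delta_k)-\sum_{p\ge0}\beta^{\tau_p+\Delta}\Psi(\zeta_p),
\qquad J(x,\delta)=\E[C(\delta)],\qquad Y(x)=\sup_\delta J(x,\delta).
\]
This is the model of \cite{DH}, with each cost discounted from its execution time as in the iterative scheme of that paper.

A \emph{decision} is either to wait or to order some $u\in\U$. An \emph{optimal first decision} is the decision taken at time $0$ by some optimal strategy. By discounted dynamic programming \cite{Pu}, $Y$ is the unique bounded solution of
\begin{equation}\label{bellman}
\begin{split}
Y(x)=\max\Big\{&g(x)+\beta\,\E Y(x+S_1),\\
&\sum_{k<\Delta}\beta^k\E g(x+S_k)+\beta^\Delta\max_{u\in\U}\big[\E Y(x+u+S_\Delta)-\Psi(u)\big]\Big\}.
\end{split}
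\end{equation}
The right-hand side is a $\beta$-contraction for the supremum norm. An \emph{optimal feedback} assigns to each $x$ a decision attaining the maximum. Using it whenever no order is pending is optimal.

We call $g$ \emph{ultimately periodic} if there are integers $M,N\ge1$ such that, for each coordinate $j$ and each sign, $g(x\pm Ne_j)=g(x)$ whenever $\pm x_j\ge M$. A problem is \emph{finitely presented} if the step law has finite support and rational weights, $g$ and $\Psi$ are rational-valued, and $g$ is ultimately periodic. Such a problem is specified by finitely many integers. Iterating \eqref{bellman} computes $Y(x)$ to any precision.

Our source of undecidability is a \emph{queue automaton}. It has finitely many states. At each step it removes the first letter of a queue and, according to that letter and its state, changes state and appends at most two letters. It simulates a Turing machine by storing the visited part of the tape in the queue and rotating it once for each step of the machine. We fix a queue automaton with two halting states, numbered $0$ and $1$, which simulates a universal machine with outputs $0$ and $1$. Let $\Halt_i$ be the set of nonempty input words leading to the halting state $i$. By Kleene's theorem (see \cite{Ro}), these disjoint sets are \emph{recursively inseparable}: no decidable set contains $\Halt_0$ and avoids $\Halt_1$. In particular, $\Halt_0\cup\Halt_1$ is undecidable.

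\section{The risk-neutral problem}

\subsection{A universal iterative scheme}

We first put the automaton in a form where a letter written at time $n$ is read at time $2n$.

\begin{proposition}\label{digits}
There are a set $A=\{0,\dots,B\}$, maps $F,G:A\to A$ and digits $a^0,a^1\in A$ with the following property. From an input word $w$ one can compute an integer $n_0\ge2$ and digits $a_{n_0}$ and $b_j$, $n_0<j<2n_0$, such that the recursion
\begin{equation}\label{rec}
b_{2n}=G(a_n),\qquad b_{2n+1}=0,\qquad a_{n+1}=F(a_n)+b_{n+1},\qquad n\ge n_0,
\end{equation}
stays in $A$, and $a^i$ occurs in $(a_n)$ if and only if $w\in\Halt_i$.
\end{proposition}

\begin{proof}
Number the letters $1,\dots,K-1$ and let $0$ denote a blank. Let $n_0$ be twice the length of $w$. Put the letters of $w$ in $b_{n_0},b_{n_0+2},\dots,b_{2n_0-2}$, and blanks at all odd indices.

Give the automaton a register holding a letter or a blank, initially a blank. At time $n\ge n_0$ it reads $b_n$. If $b_n\ne0$, it executes its instruction, writes the first appended letter in $b_{2n}$ and stores the second one, using blanks for missing letters. If $b_n=0$, it writes the register in $b_{2n}$ and clears the register. After reaching a halting state it stays there, keeps its register blank and writes blanks.

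By induction, at each even time $n$ before halting the register is blank, and the nonzero terms of $b_n,\dots,b_{2n-1}$ form the queue in its correct order. So the run of the original automaton is reproduced.

Number the pairs (state, register) from $0$ to $K'-1$, and let $\kappa_n$ be the pair at time $n$. Put $a_n=K\kappa_n+b_n$ and $B=KK'-1$. Let $F(a)$ be $K$ times the number of the next pair, and $G(a)$ the symbol written. Then \eqref{rec} holds. Take for $a^i$ the digit that corresponds to reading a blank in the halting state $i$.
\end{proof}

For a probability vector $\nu$ and a function $V$ on the same finite set, we write $\nu V=\sum_s\nu(s)V(s)$.

\begin{proposition}\label{six}
For every sufficiently large integer $\Lambda$, there are rational probability vectors $\nu_0$, $\nu_1$ and $p_{s,a}$, $1\le s\le6$, $a\in A$, on $\{1,\dots,6\}$ with the following property. From $w$ one can compute $r\in\Q^6$ such that the sequence
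\begin{equation}\label{vi}
V_0=r,\qquad V_{n+1}(s)=\max_{a\in A}\,p_{s,a}V_n,
\end{equation}
satisfies
\begin{itemize}
\item[(a)] $|V_n(s)|\le\Lambda^{-2n}$ for all $n$ and $s$;
\item[(b)] $\nu_iV_n>0$ for some $n$ if and only if $w\in\Halt_i$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: an orbit in the plane.} Assume $\Lambda\ge4B+1$. For $n\ge n_0$ put
\[
x_n=a_n+\sum_{n<j<2n}b_j\Lambda^{n-j},\qquad t_n=\Lambda^{-n},\qquad z_n=(x_n,t_n).
\]
Summing a geometric series gives, for every $a\in A$,
\begin{equation}\label{tail}
0\le x_n-a_n\le x_n-a_n+G(a)t_n\le \frac{B}{\Lambda-1}\le\frac14 .
\end{equation}
Define
\[
L_a(x,t)=x-a+G(a)t+F(a)/\Lambda,\qquad T_a(x,t)=\big(\Lambda L_a(x,t),\,t/\Lambda\big).
\]
By \eqref{rec}, $T_{a_n}z_n=z_{n+1}$, and the first coordinate of this point lies in $[0,B+1]$. If $a\ne a_n$, then by \eqref{tail} the first coordinate of $T_az_n$ has absolute value at least $3\Lambda/4-B\ge\Lambda/2$.

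\emph{Step 2: an invariant simplex of polynomials.} Let $\mathcal E$ be the five-dimensional space of polynomials
\[
\ell=c_1+c_2x+c_3t+c_4xt+c_5t^2,\qquad \|\ell\|=\max_j|c_j|.
\]
For $f=\ell-x^2$ we have
\[
\Lambda^{-2}f\circ T_a=-L_a^2+\frac{c_1}{\Lambda^2}+\frac{c_2L_a}{\Lambda}+\frac{c_3t}{\Lambda^3}+\frac{c_4L_at}{\Lambda^2}+\frac{c_5t^2}{\Lambda^4}.
\]
The coefficient of $x^2$ is again $-1$. The coefficients of $L_a$ are bounded independently of $\Lambda$. Hence
\begin{equation}\label{inv}
\Lambda^{-2}f\circ T_a=\ell'-x^2,\qquad \ell'\in\mathcal E,\qquad \|\ell'\|\le C_0(1+\|\ell\|/\Lambda),
\end{equation}
where $C_0$ depends only on $B$. Enlarge $C_0$ so that the polynomials $\frac14-(x-a)^2+x^2$, $a\in A$, have norm at most $2C_0$.

Choose a simplex in $\mathcal E$ with rational vertices $\ell_1,\dots,\ell_6$ which contains the ball $\{\|\ell\|\le2C_0\}$, and put $f_s=\ell_s-x^2$. This choice does not depend on $\Lambda$. If $\Lambda\ge\max_s\|\ell_s\|$, then by \eqref{inv} barycentric coordinates give rational probability vectors such that
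\begin{equation}\label{bary}
\Lambda^{-2}f_s\circ T_a=\sum_{s'}p_{s,a}(s')f_{s'},\qquad
\tfrac14-(x-a^i)^2=\sum_s\nu_i(s)f_s .
\end{equation}

\emph{Step 3: the maximum selects the correct digit.} Let $C_1$ be an integer bounding all the $|f_s|$ on $[0,B+1]\times[0,1]$. As $|x|\to\infty$, $f_s(x,t)\to-\infty$ uniformly in $t\in[0,1]$. So for large $\Lambda$ we have $f_s(x,t)<-C_1$ whenever $|x|\ge\Lambda/2$ and $t\in[0,1]$. By Step 1,
\[
\max_{a\in A}f_s(T_az_n)=f_s(z_{n+1}).
\]
Set $V_n(s)=C_1^{-1}\Lambda^{-2n}f_s(z_{n_0+n})$ and $r=V_0$. By \eqref{bary},
\[
\max_a p_{s,a}V_n=C_1^{-1}\Lambda^{-2n-2}\max_af_s(T_az_{n_0+n})=V_{n+1}(s).
\]
This proves \eqref{vi}, and (a) holds by the choice of $C_1$. Finally, $\nu_iV_n$ has the sign of $\frac14-(x_{n_0+n}-a^i)^2$. By \eqref{tail}, it is positive exactly when $a_{n_0+n}=a^i$. This proves (b).
\end{proof}

\begin{remark}
Storing a tape in the digits of a real number is classical for piecewise affine maps \cite{KCG}. Those maps need not be monotone or convex, whereas \eqref{vi} is both. Here the term $-x^2$ penalizes a wrong digit, and it reproduces itself under $f\mapsto\Lambda^{-2}f\circ T_a$. The same self-similarity of the parabola underlies the expansion of $x^2$ in iterates of the tent map, used for instance by Yarotsky \cite{Ya}.
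\end{remark}

From now on we fix an integer $\Lambda$ as in Proposition \ref{six} such that
\begin{equation}\label{Lam}
\alpha\Lambda\ge4,\qquad\text{where }\alpha=(\beta/2)^\Delta .
\end{equation}
We add a seventh state $\circ$, write $\nu_\circ$ for the point mass at $\circ$, and set $r(\circ)=0$ and $p_{\circ,a}=\nu_\circ$. Then $V_n(\circ)=0$ for all $n$.

A \emph{one-counter MDP} has finitely many states and actions, and an integer counter. Each action available in a state determines a rational joint law for the next state and for a counter increment in $\{-1,0,1\}$. The controller observes the whole history. The process \emph{terminates} when the counter reaches $0$.

\begin{theorem}\label{oc}
It is undecidable whether the maximal termination probability of a given one-counter MDP, from a given state with counter $1$, is greater than $1/2$. It is also undecidable whether the minimal termination probability is less than $1/2$.
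\end{theorem}

\begin{proof}
As in \cite{PB}, we make the counter random and then offer a choice. A fair coin is tossed until it shows tails, and each head increments the counter. The counter then equals $n+1$ with probability $2^{-n-1}$. The controller selects one of $\nu_0,\nu_1,\nu_\circ$, and a state is drawn from it. From a state $s$, three things happen in turn.
\begin{itemize}
\item[(i)] With probability $(1+r(s))/2$, the counter is decremented and then, unless the process has terminated, incremented.
\item[(ii)] With probability $1/2$, the process enters an absorbing state in which the counter is frozen.
\item[(iii)] If it has not been absorbed, the controller selects $a\in A$, the counter is decremented, and a new state is drawn from $p_{s,a}$.
\end{itemize}
Let $W_n(s)$ be the maximal termination probability from $s$ with counter $n+1$. Then $W_0=(3+r)/4$ and $W_{n+1}(s)=\frac12\max_ap_{s,a}W_n$. Hence $W_n=2^{-n}(3+V_n)/4$, and the maximal termination probability from the start is
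\[
\frac12+\frac18\sum_{n\ge0}4^{-n}\max\{0,\nu_0V_n,\nu_1V_n\}.
\]
It exceeds $1/2$ exactly when $w\in\Halt_0\cup\Halt_1$. If $r$ is replaced by $-r$ in (i), the minimal termination probability is given by the same formula with a minus sign before the sum.
\end{proof}

\subsection{Encoding by impulses}\label{enc}

We now represent a finite control by the residue of the position modulo a large integer.

Let $m\ge2\Delta$ and $\I=\{-1,1\}\times\Z/m\Z$. The noise will be a sequence of independent uniform \emph{symbols} $\iota=(\sigma,j)\in\I$, and $\sigma$ is called the sign of $\iota$. For $h\in\Z^\I$, let $\Sigma h$ be the sum of its coordinates. A \emph{round} is a block of $\Delta$ steps. Its \emph{outcome} counts the occurrences of each symbol and belongs to
\[
\cH=\{h\in\N^\I:\ \Sigma h=\Delta\}.
\]
An outcome is \emph{up} if all its signs are $+1$, and \emph{down} if they are all $-1$. Its \emph{die} is the sum modulo $m$ of the second components of its symbols. The die is uniform and independent of the signs.

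A \emph{program} consists of a finite set $Q$ of modes, an initial mode $q_*$, nonempty sets $\Next(q,h)\subset Q$ and rational rewards $R(q,h)\in[-1,1]$, for $q\in Q$ and $h\in\cH$. We associate with it a random walk and a set of impulses, neither of which depends on $R$.

Let $\cC=Q\times\cH\times\{0,1\}$. A \emph{label} $c\in\cC$ records a mode, the previous outcome and a parity bit. Consider the lattice $\Z^\cC\times\Z^\I$, with basis vectors $e_c$ and $e_\iota$ and rank $M$. Put $D=10\Delta$ and $N=D^M$. Let $\pi$ be a homomorphism from this lattice to $\Z$ which sends the basis vectors to $1,D,\dots,D^{M-1}$. Expansion in base $D$ shows that
\begin{equation}\label{inj}
\|v\|_\infty,\|v'\|_\infty\le2\Delta\quad\Longrightarrow\quad
\begin{cases}|\pi(v)|\le N/4,\\ \pi(v)\equiv\pi(v')\ (\mathrm{mod}\ N)\text{ only if }v=v'.\end{cases}
\end{equation}
We write $[c,h,n]=\pi(e_c+h)+nN$ and call $n$ the \emph{level}.

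When the symbol $\iota=(\sigma,j)$ occurs, the walk makes the step $\pi(e_\iota)+\sigma N$. The set $\U$ consists of the integers
\begin{equation}\label{imp}
\pi(e_{c'}-e_c-h'),\qquad c=(q,h,b),\quad c'=(q',h',1-b),\quad q'\in\Next(q,h').
\end{equation}
Here $c'\ne c$, and $c'$ determines $h'$. The initial point is $x_*=[c_*,h_*,2\Delta]$, where $c_*$ is a fixed label with mode $q_*$ and $h_*\in\cH$ is fixed. Define two $N$-periodic sets by
\begin{align*}
\cZ&=\{[c,h,n]:\ c\in\cC,\ h\in\N^\I,\ \Sigma h<\Delta,\ n\in\Z\},\\
\cX&=\{[c,h,n]:\ c\in\cC,\ h\in\N^\I,\ \Delta\le\Sigma h<2\Delta,\ n\in\Z\}.
\end{align*}
The next proposition shows that staying in $\cZ$ means obeying the program, and that a departure from $\cZ$ cannot be repaired reliably.

\begin{proposition}\label{code}
\begin{itemize}
\item[(a)] Let $y=[c,h,n]$ with $h\in\N^\I$ and $\Sigma h\le\Delta$, and let $u\in\U\cup\{0\}$. If $\Sigma h<\Delta$, then $y+u\in\cZ$ exactly when $u=0$. If $\Sigma h=\Delta$, then $y+u\in\cZ$ exactly when $u$ is an impulse \eqref{imp} with this label $c$ and with $h'=h$.
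\item[(b)] For each integer $y\notin\cZ$ there is a symbol $\iota(y)$ such that $y+\pi(h)+u\notin\cZ$ for all $u\in\U\cup\{0\}$ and all $h\in\cH$ with $h_{\iota(y)}=0$.
\item[(c)] If $y\in\cZ$, then $y+S_\Delta\in\cX$. If $y\notin\cZ$, then $\PP(y+S_\Delta\notin\cX)\ge1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{inj} we may compare vectors instead of integers. The case $u=0$ is clear. For $u=\pi(e_{c'}-e_{c_1}-h')$, membership in $\cZ$ requires $h-h'\ge0$, which forces $h=h'$. It also requires $e_c+e_{c'}-e_{c_1}$ to be a basis vector, which forces $c_1=c$ because $c_1\ne c'$. These two conditions are also sufficient.

(b) Consider all pairs $(h,u)$ with $y+\pi(h)+u\in\cZ$. If there are none, any symbol will do. Each such pair gives a congruence $y\equiv\pi(\lambda+\mu)$ modulo $N$, where
\[
(\lambda,\mu)=(e_{c''},\,h''-h)\ \text{ if }u=0,\qquad
(\lambda,\mu)=(e_{c''}+e_c-e_{c'},\,h''+h'-h)\ \text{ if }u\ne0,
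\]
with $h''\ge0$ and $\Sigma h''<\Delta$. By \eqref{inj}, $(\lambda,\mu)$ is the same for all pairs. In both cases $\Sigma\mu<\Delta$.

If $\mu_\iota<0$ for some $\iota$, then every pair has $h_\iota>0$, and we take $\iota(y)=\iota$.

Suppose that $\mu\ge0$. Since $y\notin\cZ$, $\lambda$ is not a basis vector. So every pair has $u\ne0$, and $c'$ is the unique index at which $\lambda$ is negative. Thus $c'$, and with it $h'$, depends only on $y$. Since $\Sigma(\mu-h')<0$, there is a symbol $\iota(y)$ at which $\mu-h'=h''-h$ is negative. Every pair has $h_{\iota(y)}>0$.

(c) The first assertion is clear. Let $y\notin\cZ$. Each $h\in\cH$ with $y+\pi(h)\in\cX$ gives $y\equiv\pi(e_c+\mu)$, where $\mu=h''-h$, $h''\ge0$ and $\Sigma\mu<\Delta$. Again $\mu$ depends only on $y$. It has a negative coordinate because $y\notin\cZ$. The corresponding symbol must occur in $h$, and this has probability at most $\Delta/m\le1/2$.
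\end{proof}

We call a strategy \emph{regular} if $Z_k\in\cZ$ for all $k$, almost surely. By part (a), such a strategy intervenes exactly at the times $j\Delta$. At time $0$ it selects a mode $q_0\in\Next(q_*,h_*)$. After the $j$-th round, with outcome $h_j$, it selects $q_j\in\Next(q_{j-1},h_j)$. Every adapted way of making these selections gives a regular strategy.

Under a regular strategy, $X^\delta$ stays in $\cX$. For $j\ge1$ we have $X^\delta_{j\Delta}=[c_{j-1},h_j,n_j]$, where $c_{j-1}$ has mode $q_{j-1}$ and $n_j$ is $2\Delta$ plus the sum of the first $j\Delta$ signs. Define
\[
g_1([c,h,0])=R(q,h)\quad\text{if $h\in\cH$ and $c$ has mode $q$},\qquad g_1=0\ \text{ elsewhere}.
\]
With the running payoff $g_1$, a regular strategy earns $R(q_{j-1},h_j)$ at time $j\Delta$ if the $j$-th round ends at level $0$. It earns nothing else.

\subsection{Undecidability}\label{und}

We apply the encoding to the following program. Its modes are $q_*$, $\climb_0$, $\climb_1$, $\sink$, and the probability vectors $\nu_0$, $\nu_1$, $\nu_\circ$, $p_{s,a}$. Let $m\ge2\Delta$ be a common denominator of these vectors. For each such vector $\nu$, let $s(\nu,h)$ be a function of the die of $h$ whose law is $\nu$. Put
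\begin{align*}
\Next(q_*,h)&=\{\climb_0,\climb_1\}&&\text{for all }h,\\
\Next(\climb_i,h)&=\{\climb_i,\sink\}&&\text{if $h$ is up},\\
\Next(\climb_i,h)&=\{\nu_i,\nu_\circ\}&&\text{if $h$ is down},\\
\Next(\nu,h)&=\{p_{s(\nu,h),a}:a\in A\}&&\text{if $h$ is down},
\end{align*}
and $\Next(q,h)=\{\sink\}$ in all other cases. The rewards are
\[
R(\nu,h)=r(s(\nu,h))\ \text{ if $h$ is down},\qquad R(\climb_i,h)=-1,
\]
and $0$ in all other cases. Only $R$ depends on $w$. The constants below do not.

Let $u_i$ be the impulse that selects $\climb_i$ at time $0$, and put
\[
\hat g(y)=\E g_1(y+S_\Delta),\qquad \chi(y)=\Lambda^{-2|y|/(\Delta N)} .
\]
For $y\in\cZ$, let $\varphi(y)$ be the maximum of $\E\sum_k\beta^k\hat g(Z_k)$ over the continuations from $Z_0=y$ that stay in $\cZ$. Put $\varphi=0$ outside $\cZ$. By dynamic programming,
\begin{equation}\label{dp}
\varphi(y)=\hat g(y)+\beta\,\E\max\big\{\varphi(y'):\ y'\in\cZ,\ y'-y-S_1\in\U\cup\{0\}\big\},\qquad y\in\cZ .
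\end{equation}

\begin{proposition}\label{pot}
We have
\begin{equation}\label{vi2}
\beta^\Delta\varphi(x_*+u_i)=v_i:=\sum_{n\ge0}\alpha^{2n+2}(\nu_iV_n)^+ .
\end{equation}
Moreover, there is a constant $C_2$ such that $|\varphi|+|\hat g|\le C_2\chi$ on $\Z$.
\end{proposition}

\begin{proof}
By \eqref{shift}, $\beta^\Delta\varphi([c,0,l])$ is the optimal discounted reward of the program when a round begins at level $l$ in the mode $q$ of $c$. Denote it by $\Phi(q,l)$. Clearly $\Phi(\sink,l)=0$.

From a mode $\nu$, a reward is obtained only if consecutive down rounds lead to level $0$. Each of these rounds contributes a probability $2^{-\Delta}$ and a discount $\beta^\Delta$. The dice are independent of the signs, so \eqref{vi} gives by induction
\[
\Phi(\nu,(n+1)\Delta)=\alpha^{n+1}\nu V_n,\qquad n\ge0 .
\]
At all other levels, $\Phi(\nu,l)=0$.

In the mode $\climb_i$ at a level $l>\Delta$, the reward $-1$ cannot occur. Going voluntarily to the sink brings no advantage, since $\nu_\circ$ guarantees $0$. Hence
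\[
\Phi(\climb_i,l)=\sum_{k\ge0}\alpha^{k+1}\,\Phi\big(\nu_i,\,l+(k-1)\Delta\big)^+ .
\]
Taking $l=2\Delta$ gives \eqref{vi2}.

If $l<-\Delta$, then $\Phi(\climb_i,l)=0$. Indeed, the controller can secure $0$ by leaving this mode after one round. A positive reward is at most $1$, occurs at most once, and must be preceded by a climbing round that ends at level $0$ and costs $1$.

By Proposition \ref{six}(a), the values just computed are $O(\Lambda^{-2l/\Delta})$ as $l\to+\infty$, and they vanish for $l<-\Delta$. Away from level $0$, the values in the mode $q_*$ and in the middle of a round are discounted averages of maxima of these values, at levels within distance $\Delta$. Finally, $|\varphi|\le(1-\beta)^{-1}$, $|\hat g|\le1$, and $\hat g$ is supported in a fixed bounded set. The estimate follows.
\end{proof}

We now take $\Psi\equiv0$ and, for an integer $P$,
\begin{equation}\label{g}
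g(x)=g_1(x)-P\,\mathbf 1_{\{x\notin\cX,\ |x|\le3\Delta N\}} .
\end{equation}
A controller who leaves $\cZ$ far from the origin runs only an exponentially small risk of paying this penalty. The choice \eqref{Lam} makes the possible gain smaller still.

\begin{proposition}\label{pen}
There is an integer $P$, independent of $w$, such that $J(x_*,\delta)\le\beta^\Delta\varphi(Z_0)$ for every strategy $\delta$.
\end{proposition}

\begin{proof}
Put $\eta_k=\chi(Z_k)\mathbf 1_{\{Z_k\notin\cZ\}}$ and $I=\sum_k\beta^k\E\eta_k<\infty$. Write $I=I'+I''$, where $I'$ is the contribution of the events $\{|Z_k|\le\Delta N\}$.

\emph{The gain.} The function $\chi$ changes by a bounded factor over a bounded distance, and the increments of $Z$ are bounded. We claim that, for a constant $C_3$,
\begin{equation}\label{one}
\E\big[\hat g(Z_k)+\beta\varphi(Z_{k+1})-\varphi(Z_k)\,\big|\,\mathcal F_k\big]\le C_3\,\E\big[\eta_k+\beta\eta_{k+1}\,\big|\,\mathcal F_k\big].
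\end{equation}
If $Z_k\notin\cZ$, this follows directly from Proposition \ref{pot}. Let $Z_k\in\cZ$. When $Z_{k+1}\in\cZ$, the number $\varphi(Z_{k+1})$ is at most the corresponding maximum in \eqref{dp}. When $Z_{k+1}\notin\cZ$, it is $0$, and by Proposition \ref{pot} it exceeds that maximum by at most a constant times $\eta_{k+1}$. So \eqref{dp} gives \eqref{one}. Multiplying by $\beta^k$ and summing, we get
\begin{equation}\label{gain}
\E\sum_k\beta^k\hat g(Z_k)\le\varphi(Z_0)+2C_3I .
\end{equation}

\emph{Transport to the origin.} Suppose that $Z_k=y\notin\cZ$ and $|y|>\Delta N$. Consider the event that the next $\Delta$ signs all point towards the origin and that $\iota(y)$ is not among the next $\Delta$ symbols. Its conditional probability is at least $2^{-\Delta}(1-\Delta/m)\ge2^{-\Delta-1}$.

At most one impulse is ordered at the times $k+1,\dots,k+\Delta$. On this event, Proposition \ref{code}(b) therefore gives $Z_{k+\Delta}\notin\cZ$. By \eqref{inj}, we also have $|Z_{k+\Delta}|\le|y|-\Delta N/2$, so that $\chi(Z_{k+\Delta})\ge\Lambda\chi(y)$. In view of \eqref{Lam},
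\[
\beta^\Delta\,\E[\eta_{k+\Delta}\mid\mathcal F_k]\ge2\eta_k\mathbf 1_{\{|Z_k|>\Delta N\}} .
\]
Summing gives $I\ge2I''$, and hence $I\le2I'$.

\emph{The penalty.} If $Z_k\notin\cZ$ and $|Z_k|\le\Delta N$, then $|X^\delta_{k+\Delta}|\le3\Delta N$. By Proposition \ref{code}(c), the penalty is then paid at time $k+\Delta$ with conditional probability at least $1/2$. Also, $g(X^\delta_k)=0$ for $k<\Delta$. Since $\chi\le1$, \eqref{shift} and \eqref{gain} yield
\[
\beta^{-\Delta}J(x_*,\delta)\le\varphi(Z_0)+2C_3I-\tfrac12PI'\le\varphi(Z_0)+\big(4C_3-\tfrac12P\big)I' .
\]
Any integer $P\ge8C_3$ will do.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Delta\ge1$ and let $\beta\in(0,1)$ be rational. There are a random walk on $\Z$ whose steps are uniform on a finite set, an initial point $x_*$, a finite set $\U\subset\Z$ and a finite interval with the following property. Take $\Psi\equiv0$, and let the input be a function $g:\Z\to\Q$ supported in that interval. Then no algorithm
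\begin{itemize}
\item[(a)] decides whether $Y(x_*)>0$, or
\item[(b)] returns an optimal first decision at $x_*$, even if it is allowed to break ties arbitrarily.
\end{itemize}
\end{theorem}

\begin{proof}
Use the walk, the point $x_*$ and the set $\U$ constructed above. They do not depend on $w$. The function \eqref{g} is computable from $w$ and is supported in $[-3\Delta N,3\Delta N]$.

By \eqref{vi2}, some regular strategy beginning with $u_i$ has payoff $v_i$. By Proposition \ref{pen}, no strategy beginning with $u_i$ does better. Any first decision other than $u_0$ and $u_1$ gives $Z_0\notin\cZ$, and hence a payoff at most $0$. Therefore
\[
Y(x_*)=\max\{v_0,v_1\}.
\]
By Proposition \ref{six}(b), $v_i>0$ if $w\in\Halt_i$, and $v_i=0$ otherwise. So $Y(x_*)>0$ exactly when $w\in\Halt_0\cup\Halt_1$, which proves (a).

If $w\in\Halt_i$, then $u_i$ is the only optimal first decision. Given an algorithm as in (b), the words for which it returns $u_0$ would form a decidable set containing $\Halt_0$ and avoiding $\Halt_1$. This is impossible.
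\end{proof}

\subsection{Computable optimal strategies}

Theorem \ref{main} excludes an algorithm that works for all data. It does not say whether each particular problem has an optimal feedback that some program computes. The answer depends on the dimension.

\begin{theorem}\label{dim}
Let $\Delta\ge1$ and let $\beta\in(0,1)$ be rational.
\begin{itemize}
\item[(a)] Every finitely presented problem with $d=1$ has a computable optimal feedback.
\item[(b)] There is a finitely presented problem with $d=2$ which has no computable optimal feedback.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose integers $L$ and $K$ such that \eqref{bellman} at $x$ involves only values on $[x-L,x+L]$, and $|Y|\le K$. All intervals here are intervals of integers. Consider the functions on $[-t-L,t+L]$ that are bounded by $K$ and satisfy \eqref{bellman} on $[-t,t]$. For $n\le t$, let $\mathcal K_{n,t}$ be the set of their restrictions to $[-n,n]$. It contains the restriction $Y^{(n)}$ of $Y$.

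Fixing a maximizing decision at each point shows that $\mathcal K_{n,t}$ is a finite union of rational polytopes, which can be computed. By the contraction property, a solution is determined by its $2L$ values outside $[-t,t]$. So $\dim\mathcal K_{n,t}\le2L$. The sets $\mathcal K_{n,t}$ decrease in $t$, and the contraction property also shows that their diameters tend to $0$.

Let $d_n=\min_t\dim\mathcal K_{n,t}$. Since $\mathcal K_{n,t}$ is a projection of $\mathcal K_{n+1,t}$, the sequence $(d_n)$ is nondecreasing. It is bounded, so it equals some $d_*$ for all $n\ge n_*$.

Our program contains the following finite information: $n_*$, $d_*$, and a basis of the rational linear relations among the numbers $1$ and $Y(x)$, $|x|\le n_*$. It can then compare any two rational combinations of these numbers. Equality is tested by linear algebra, and the sign of a nonzero difference is found by approximation.

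Given $n\ge n_*$, the program searches for $t$ with $\dim\mathcal K_{n,t}=d_*$, and writes $\mathcal K_{n,t}$ as a union of rational polytopes $\Pi_j$. We claim that $Y^{(n)}$ lies in some $\Pi_j$ on which restriction to $[-n_*,n_*]$ is injective. Indeed, for large $t'$, the set $\mathcal K_{n,t'}$ is covered by those $\Pi_j$ that contain $Y^{(n)}$. Their restrictions cover $\mathcal K_{n_*,t'}$, which has dimension at least $d_*$. So the restriction of one of them has dimension at least $d_*\ge\dim\Pi_j$, and the claim follows.

For each $\Pi_j$ on which restriction is injective, compute a rational affine left inverse of the restriction and apply it to $Y^{(n_*)}$. This gives a finite list of candidates which contains $Y^{(n)}$, and whose coordinates can be compared exactly. Approximate $Y^{(n)}$ and the candidates, discarding those found to differ from $Y^{(n)}$, until all remaining candidates are equal. This procedure terminates, and it expresses $Y^{(n)}$ rationally in terms of $1$ and $Y^{(n_*)}$. Taking $n\ge|x|+L$, the program can compare the terms of \eqref{bellman} at $x$ exactly and return a maximizing decision.

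(b) This part is a standard reduction. By Minsky's theorem \cite{Mi}, there are two-counter machines $\mathsf M_0$ and $\mathsf M_1$ such that the sets
\[
E_i=\{e\in\N:\ \mathsf M_i\text{ halts from the counter values }(2^e,0)\}
\]
are disjoint and recursively inseparable. Represent the machines by disjoint directed graphs without loops or multiple edges, whose edges carry counter increments in $\Z^2$. A conditional instruction has two outgoing edges. One decrements the tested counter, and the other leads to a vertex at which that counter is required to be zero. Add a root, with an edge of increment $0$ to the initial vertex of each machine. A configuration is \emph{valid} if its counters are nonnegative and meet the requirement of its vertex, if there is one.

Give the $M$ vertices $q$ distinct codes $\gamma(q)\in\{1,10,\dots,10^{M-1}\}$, and put $N=10^M$. Represent a configuration $(q,n_1,n_2)$ by the point $(\gamma(q)+Nn_1,n_2)$. An edge from $q$ to $q'$ with increment $(j_1,j_2)$ gives the impulse $(\gamma(q')-\gamma(q)+Nj_1,j_2)$. As in Proposition \ref{code}(a), applying it at a vertex other than $q$ gives a point that represents no configuration.

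Take $S\equiv0$ and $\Psi\equiv0$. Let $g$ be $1$ at valid halting configurations, $0$ at other valid configurations, and $-2/(1-\beta)$ elsewhere. This function is ultimately periodic. Starting from the root, a strategy has a positive payoff only if it reaches a halting vertex through valid configurations. Conversely, doing so and staying there gives a positive payoff.

Let $e\in E_i$ and start from the root with counters $(2^e,0)$. The value is positive, and waiting one step multiplies it by $\beta$. So the only optimal decision is the impulse leading to $\mathsf M_i$. A computable optimal feedback would thus separate $E_0$ from $E_1$.
\end{proof}

The zero cost in Theorem \ref{main} cannot be replaced by a positive one while $g$ remains finitely supported.

\begin{proposition}\label{dec}
For finitely presented problems with $d=1$, $g$ finitely supported and $\min\Psi>0$, there is an algorithm which computes an optimal feedback and compares $Y(x)$ with any rational number.
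\end{proposition}

\begin{proof}
Costs are nonnegative, and never intervening is allowed. Hence $|Y(x)|\le\|g\|_\infty\beta^k/(1-\beta)$ if the support of $g$ cannot be reached from $x$ in fewer than $k$ steps. Let $L$ be as in the previous proof. Since $\min\Psi>0$, we can compute $n\ge L$ such that, outside $[-n,n]$, $g$ vanishes and waiting is strictly optimal in \eqref{bellman}. We may enlarge $n$ so that $[-n,n]$ contains any prescribed point.

Let $y_j$ be the vector of values of $Y$ on $(n+(j-1)L,\,n+jL]$. For $j\ge1$,
\[
y_j=A_{-1}y_{j-1}+A_0y_j+A_1y_{j+1},
\]
where the $A_i$ are nonnegative rational matrices whose sum has row sums $\beta$. Iteration from $0$ shows that $\Gamma=A_{-1}+A_0\Gamma+A_1\Gamma^2$ has a substochastic solution. For any such solution, uniqueness of bounded solutions of the recursion gives $y_j=\Gamma^jy_0$. The same argument applies on the negative half-line.

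Substituting these expressions in \eqref{bellman} on $[-n,n]$ gives a finite contracting system. Thus the restriction of $Y$ to $[-n-L,n+L]$ is defined by an explicit first-order formula over the ordered field $\R$. The theory of this field is decidable by Tarski's theorem \cite{Ta}, so all the required comparisons can be made.
\end{proof}

\section{The risk-sensitive problem and positive costs}

For $\rho\in\R$, let
\[
J_\rho(x,\delta)=\E\big[f_\rho(C(\delta))\big],\qquad f_0(z)=z,\qquad f_\rho(z)=\rho^{-1}e^{\rho z}\ \text{ if }\rho\ne0 .
\]
For $\rho>0$, maximizing $J_\rho$ is the risk-sensitive problem of \cite{DH}. The case $\rho<0$ describes a risk-averse controller. Fix $\rho$, and let $0<\kappa_1\le\kappa_2$ be lower and upper bounds for $f_\rho'$ on $\{|z|\le2/(1-\beta)\}$. Fix a rational number
\begin{equation}\label{eps}
0<\varepsilon<\frac{(1-\beta)\kappa_1}{6\kappa_2}.
\end{equation}

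We modify the program of Section \ref{und} in two ways.
\begin{itemize}
\item[(i)] We put $R(\climb_i,h)=0$ for all $h$, and $\Next(\climb_i,h)=\{\climb_i\}$ if $h$ is up.
\item[(ii)] In a mode $\nu$, the die produces a state $s$ together with a \emph{prize} $\pm1$, with joint probabilities $\nu(s)(1\pm r(s))/2$. If $h$ is down, $R(\nu,h)$ is this prize.
\end{itemize}
The integer $m$ required for (ii) depends on $w$ and is computable from it. Apply the encoding of Section \ref{enc} to this program, and set
\[
\Psi\equiv\varepsilon,\qquad g=\varepsilon g_1-\mathbf 1_{\Z\setminus\cX}.
\]
This is a finitely presented problem, and $|C(\delta)|\le2/(1-\beta)$ for all $\delta$.

\begin{proposition}\label{reg}
In this problem, every strategy from $x_*$ that is not regular is strictly worse, for $J_\rho$, than some regular strategy.
\end{proposition}

\begin{proof}
Let $T=\inf\{k:Z_k\notin\cZ\}$, and suppose that $\PP(T<\infty)>0$. Let $\delta'$ agree with $\delta$ before time $T$ and continue regularly from $T$ on. The controlled processes coincide before time $T+\Delta$, and $X^{\delta'}$ stays in $\cX$. Hence, on $\{T<\infty\}$,
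\[
C(\delta')-C(\delta)\ge\beta^{T+\Delta}\Big(\mathbf 1_{\{X^\delta_{T+\Delta}\notin\cX\}}-\frac{3\varepsilon}{1-\beta}\Big).
\]
By \eqref{shift} and Proposition \ref{code}(c), the indicator has conditional expectation at least $1/2$ given $\mathcal F_T$. The mean value theorem and \eqref{eps} give
\[
J_\rho(x_*,\delta')-J_\rho(x_*,\delta)\ge\Big(\frac{\kappa_1}2-\frac{3\varepsilon\kappa_2}{1-\beta}\Big)\,\E\big[\beta^{T+\Delta}\mathbf 1_{\{T<\infty\}}\big]>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{rs}
Let $\Delta\ge1$, let $\beta\in(0,1)$ be rational, let $\rho\in\R$, and let $\varepsilon$ be as in \eqref{eps}. Take as input a finitely presented problem with $d=1$ and $\Psi\equiv\varepsilon$, together with an initial point $x$. Then no algorithm returns an optimal first decision for $J_\rho$. For $\rho=0$, it is also undecidable whether $Y(x)>-\varepsilon\beta^\Delta/(1-\beta^\Delta)$.
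\end{theorem}

\begin{proof}
Consider the problem just constructed. By Proposition \ref{reg}, only regular strategies matter. They all pay the total cost $c=\varepsilon\beta^\Delta/(1-\beta^\Delta)$.

Let $\Omega_n$ be the event that the first $n$ rounds are up and the next $n+2$ are down. These events are disjoint, have positive probability and do not depend on the strategy. Outside their union, $C(\delta)=-c$. On $\Omega_n$ exactly one prize $\xi\in\{-1,1\}$ is paid, and
\[
C(\delta)=-c+\xi\varepsilon_n,\qquad \varepsilon_n=\varepsilon\beta^{(2n+2)\Delta}.
\]
Every function of $\xi$ is affine. Hence, for a constant $c_\rho$ independent of $\delta$,
\[
J_\rho(x_*,\delta)=c_\rho+\sum_{n\ge0}\omega_n\,\E[\xi\mid\Omega_n],\qquad
\omega_n=\tfrac12\PP(\Omega_n)\big(f_\rho(-c+\varepsilon_n)-f_\rho(-c-\varepsilon_n)\big)>0 .
\]
The dice are independent of $\Omega_n$, and the prize has mean $r(s)$ given the state $s$. By \eqref{vi}, the maximum of $\E[\xi\mid\Omega_n]$ over regular strategies beginning with $u_i$ is $(\nu_iV_n)^+$. One strategy attains these maxima for all $n$, because $n$ is known when the mode $\climb_i$ is left. So the best payoff of a regular strategy beginning with $u_i$ is
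\[
c_\rho+\sum_{n\ge0}\omega_n(\nu_iV_n)^+ .
\]
If $w\in\Halt_i$, the only optimal first decision is therefore $u_i$, and we conclude as in Theorem \ref{main}(b). For $\rho=0$ we have $c_\rho=-c$, so $Y(x_*)>-c$ exactly when $w\in\Halt_0\cup\Halt_1$.
\end{proof}

\section*{Conclusion}

Optimal strategies for discrete time impulse control with delay exist, and for finitely presented problems the risk-neutral value can be approximated to any precision. We have shown that no general algorithm passes from approximation to an exact solution, even for a random walk on $\Z$. This holds for cost-free impulses with a finitely supported running payoff. It also holds for positive costs and risk-sensitive utilities with an ultimately periodic one. A general method must therefore settle for approximate optimality, as with the $\varepsilon$-optimal strategies of \cite{DH}.

The walks and impulse sets in our examples are large and specially designed. The proofs do not cover the simple random walk or concave running payoffs. Our threshold results concern strict inequalities, and we do not know whether it is decidable that a maximal value is at least a given rational number.

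\end{document}
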